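# Biased but Monotone: Improvement and Convergence under Within-Turn Centered Credit

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale Advantage Estimation (MAE) trains LLM agents by adding a centered token-level correction to each turn advantage. The centering depends on tokens not yet generated, and we show that it can favor a strictly worse token even with an exact critic. We identify the objective that MAE actually follows and prove that its natural-gradient update nevertheless improves the true return, for every task, correction strength and step size. All its equilibria are optimal, and it converges at rate $O(1/K)$ for correction strengths up to the published default. For very large strengths, it can stall near return zero on a seven-response task with optimal return one, because the values of almost unvisited prefixes oscillate forever.

## 1 Introduction

An LLM agent is rewarded for complete interactions but is trained through individual tokens. Multiscale Policy Optimization (MPO; Ren et al., 2026) connects these scales with MAE. Each token receives its turn's advantage plus $\beta$ times a local advantage, from which the average over the turn has been subtracted. The mean credit of the turn is therefore unchanged.

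Existing guarantees cover two simpler estimators. **Shared turn credit**, the case $\beta=0$, satisfies the improvement bounds of Ren et al. **Uncentered mixtures** of turn and token advantages have the true policy gradient as their expectation (Zhang et al., 2026). Centered credit falls under neither result. The subtracted average depends on the whole response, including its length, so it is not a valid baseline. We therefore ask what centered credit optimizes, and whether following it can harm the agent.

**A bias in response length.** Centering spreads each change of value over all tokens of the turn. After a fall in value, MAE encourages the agent to end the turn early. After a rise, it encourages the agent to continue. This incentive can outweigh a real difference in reward.

**Why the return still improves.** The bias has a special form. MAE scores a response by a convex combination of its final value and a running average of its prefix values. These values form a martingale, and a Doob-type inequality shows that favoring high scores cannot lower the expected final value.

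We study expected updates with an exact critic and a tabular policy, and make three contributions:

- We derive the objective behind MAE and prove that its natural-gradient step improves the true return by at least $\mathrm{KL}/\eta$, for every step size $\eta$ and all MAE parameters.
- We prove that every equilibrium is optimal, and we give a global $O(1/K)$ rate in a regime that contains all $\beta\le1$.
- We show that some restriction is needed for convergence. For large $\beta$, the update can miss the optimum forever, whatever the step size.

## 2 Related Work

### 2.1 Credit across turns and tokens

MAE builds on generalized advantage estimation (Schulman et al., 2016). VETTA (Chen et al., 2026) uses the same centering with separate value heads. Both Ren et al. and Chen et al. justify the centering as a Euclidean projection. The improvement bounds of Ren et al. concern exact or scalar turn advantages and uncentered token advantages. We know of no earlier improvement or convergence theorem for the centered estimator.

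### 2.2 Exact and biased policy gradients

With true advantages, the natural policy gradient (Kakade, 2001) is monotone and converges at rate $O(1/K)$ (Agarwal et al., 2021; Barua and Khodadadian, 2026). Biased updates can behave much worse. Dropping a discount factor can produce a pessimal fixed point (Nota and Thomas, 2020), and dividing by response length distorts the update (Liu et al., 2025). For length-normalized updates, Schwab (2026) proves natural-gradient ascent with deterministic binary labels and gives failures under other geometries. Our results concern a different, critic-dependent bias, and they allow general rewards, many turns and finite steps.

Our martingale argument adapts the pathwise proof of Doob's maximal inequality (see Acciaio et al., 2013). The counterexample uses the link between exponential weights and best responses to time averages (Hofbauer et al., 2009). Its oscillator is a relay loop of the kind studied by Glass and Pasternack (1978).

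## 3 Centered Credit with an Exact Critic

### 3.1 Turns, prefixes and values

Consider a finite task with at most $T+1$ turns and terminal reward $R\in[0,1]$. At a turn-start history $h$, the agent generates a response $y$ from a finite tree of admissible token sequences. The environment then replies at random or ends the episode. Write $\mathcal J(\pi)$ for the expected reward and $\mathcal J^*$ for its maximum.

A response has length $L\le L_{\max}$ and prefixes $x_0=h,x_1,\dots,x_L=(h,y)$. Let $V^\pi(x)$ be the expected reward from continuing $\pi$ at $x$. Conditional expectations at prefixes of probability zero are also defined by continuing $\pi$. Set

$$
M_j=V^\pi(x_j)-V^\pi(h),\qquad d_j=M_j-M_{j-1}.
$$

Then $(M_j)$ is a martingale under $\pi$, and $M_L=A^\pi(h,y)$ is the turn advantage.

The exact critic has residuals $\delta_i=d_i$ for $i<L$. The last residual $\delta_L$ is the value of the next history, or the terminal reward, minus $V^\pi(x_{L-1})$. For $\lambda\in[0,1]$, let $A^{\rm turn}$ be the sum of the residuals of this and all later turns, with weight $\lambda^s$ on the turn $s$ steps ahead. With $\mu=\lambda_{\rm intra}\in[0,1]$ and $\beta\ge0$, MAE is

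$$
A_i^{\rm MAE}=A^{\rm turn}+\beta\Big(A_i^{\rm intra}-\frac1L\sum_{j=1}^LA_j^{\rm intra}\Big),
\qquad A_i^{\rm intra}=\sum_{j=i}^L\mu^{j-i}\delta_j .
$$

The default of Ren et al. is $(\lambda,\mu,\beta)=(0.8,0.95,1)$.

### 3.2 The objective behind MAE

With the convention $0^0=1$, define

$$
b=\frac{\beta}{1+\beta},\qquad g_n=\sum_{j<n}\mu^j,\qquad \omega_L=\frac{b\,g_L}{L},\qquad X_n=\frac1{g_n}\sum_{j<n}\mu^jM_j .
$$

Summation by parts gives $S_n:=\sum_{j\le n}g_jd_j=g_n(M_n-X_n)$. The *implicit score* of a response is

$$
\boxed{\,W^\pi(h,y)=(1-\omega_L)M_L+\omega_LX_L=M_L-\frac{b\,S_L}{L}\,}\tag{1}
$$

Since $0\le\omega_L\le b<1$, the score lies between the turn advantage $M_L$ and the running average $X_L$.

**Theorem 1 (Implicit objective).** *For each token position $i$,*

$$
\mathbb E_\pi[A_i^{\rm MAE}\mid x_i]=(1+\beta)\,\mathbb E_\pi[W^\pi\mid x_i]-\beta M_{i-1}.\tag{2}
$$

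*Hence, for any differentiable full-support parametrization, with $a_i$ the $i$-th token,*

$$
\mathbb E_\pi\Big[\sum_{i=1}^LA_i^{\rm MAE}\nabla\log\pi(a_i\mid x_{i-1})\,\Big|\,h\Big]
=(1+\beta)\,\mathbb E_\pi\big[W^\pi\nabla\log\pi(y\mid h)\,\big|\,h\big].\tag{3}
$$

Appendix A.1 gives the proof. The left side of (3) is the expected MPO gradient at the rollout policy, where clipping is inactive. We treat batch normalization as a deterministic shift and positive rescaling, which does not change its direction.

**The bias can reverse a preference.** In a single-turn task, let the first token either end the turn with reward $1$ or lead to a prefix $x$. At $x$, the agent either stops with reward $0$ at length $2$, or continues to length $3$ with reward $\epsilon$. Let both choices be uniform. At $\epsilon=0$, both responses through $x$ have $W=-\frac12+\frac b{2L}$. So for every $\beta>0$, every $\mu$ and all small $\epsilon>0$, the worse token at $x$ receives more expected credit. If only the choice at $x$ is trainable, the expected update lowers the return.

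**The natural-gradient update.** Now give the policy one logit for each pair $(h,y)$. By (3), the expected gradient equals the Fisher matrix applied to $(1+\beta)W^\pi$. Absorbing the factor $1+\beta$ into the step size, the natural-gradient step is

$$
\pi'(y\mid h)\ \propto\ \pi(y\mid h)\exp\big(\eta\,W^\pi(h,y)\big).\tag{4}
$$

We write $\pi_0,\pi_1,\dots$ for its iterates, with constant $\eta>0$ and a full-support $\pi_0$.

## 4 Policy Improvement under Centered Credit

The policy controls the length $L$, so the weights in (1) are random and correlated with the reward. The following inequality is insensitive to this dependence.

**Lemma 1 (Running averages).** *Let $(M_n)$ be a martingale on a finite probability space with $M_0=0$, and let $L\ge1$ be a stopping time. Suppose that $X_1=0$, and that $X_{n+1}$ is known at time $n$ and lies between $X_n$ and $M_n$. If $W$ lies between $M_L$ and $X_L$, then every nondecreasing $C^1$ function $\varphi$ satisfies*

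$$
\mathbb E[M_L\,\varphi(W)]\ \ge\ \mathbb E\int_0^Ws\,\varphi'(s)\,ds\ \ge\ 0 .
$$

**Theorem 2 (Improvement at every step size).** *For all $\beta\ge0$, $\lambda,\mu\in[0,1]$ and $\eta>0$, the update (4) satisfies*

$$
\mathcal J(\pi')-\mathcal J(\pi)\ \ge\ \frac1\eta\,\mathrm{KL}(P_{\pi'}\,\|\,P_\pi),
$$

*where $P_\pi$ is the law of the whole trajectory. Moreover, $V^{\pi'}(h)\ge V^\pi(h)$ at every turn-start history. The latter conclusion also holds for $\pi'\propto\pi\,\varphi(W^\pi)$, with any positive nondecreasing $\varphi$.*

Both proofs are in Appendix A.2. The bound has no penalty for the bias, the horizon or the size of the policy change.

The correction is also harmless on its own. Write $(1+\beta)W=M_L+\beta\widetilde W$, where $\widetilde W=(1-g_L/L)M_L+(g_L/L)X_L$. Lemma 1 gives $\mathbb E[M_L\widetilde W]\ge\frac12\mathbb E[\widetilde W^2]$. The centered term therefore never opposes the true gradient in the Fisher inner product.

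> **Takeaway.** MAE can misrank individual tokens, but reweighting complete responses by its implicit score never lowers the true return.

## 5 Convergence of Centered Credit

### 5.1 Equilibria

Call a policy an *MAE equilibrium* if at every prefix, visited or not, it uses only tokens that maximize the expected credit (2).

**Theorem 3 (No spurious equilibria).** *For all $\beta$, $\lambda$ and $\mu$:*

1. *Every MAE equilibrium is an optimal policy.*
2. *If $V^{\pi_k}(x)$ converges for every prefix $x$, then $\mathcal J(\pi_k)\to\mathcal J^*$.*
3. *These values do converge if, at each history, all responses have the same length.*

Appendix A.3 gives the proof. A failure to reach the optimum thus requires both variable lengths and a prefix whose value never settles.

### 5.2 A global rate

Let $\bar\omega$ be the largest $\omega_L$ over admissible responses. Choose an optimal response $y^*(h)$ at each history, and put $D=\max_h\log\big(1/\pi_0(y^*(h)\mid h)\big)$.

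**Theorem 4 (Global convergence).** *Suppose $\bar\omega\le\frac12$. Set $\kappa=1-2\bar\omega+b/L_{\max}$ and $\nu=(1-\bar\omega)/\kappa$. Then for every $\eta>0$ and $K\ge1$,*

$$
\mathcal J^*-\mathcal J(\pi_K)\ \le\ \frac{1+D/\eta}{\kappa K}\sum_{t=0}^T\nu^t .
$$

The proof is in Appendix A.4. The hypothesis says that the score gives at least half its weight to the true advantage. It holds on every task when $\beta\le1$. For $\mu<1$, it holds for every $\beta$ when all responses have length at least $2/(1-\mu)$, which is 40 tokens at $\mu=0.95$.

At $\beta=0$ we have $\kappa=\nu=1$, and the bound has the usual natural-gradient form. For $\nu>1$, the constant grows geometrically in the number of turns. With the default parameters and responses of at least 100 tokens, $\nu\le9/8$.

### 5.3 Failure under strong correction

Theorems 2 and 3 might suggest that the hypothesis of Theorem 4 can be dropped. It cannot.

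**Theorem 5 (Improvement without convergence to the optimum).** *For every $\alpha>0$, there are a single-turn task with seven responses and $\mathcal J^*=1$, and a number $\beta_0$, with the following property. For $\mu=1$, every $\beta\ge\beta_0$ and every $\eta>0$, there is a nonempty open set of full-support initial policies from which*

$$
\mathcal J(\pi_k)\le\alpha\qquad\text{for all }k .
$$

Appendix B gives the construction. The agent almost always takes an early exit. Beyond that exit, four choices drive one another around a cycle. The cycle keeps the average value on the way to the best response low, so the early exit keeps the higher cumulative score.

> **Takeaway.** Correction strengths up to one guarantee convergence on every task. Under much stronger correction, a monotone and flattening reward curve can conceal a permanent oscillation that blocks the optimum.

## 6 Conclusion

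Within-turn centering replaces the turn advantage by a mixture of that advantage and an average of prefix values. The natural-gradient update for this mixture always improves the return, has only optimal equilibria, and converges when the true advantage keeps at least half the weight.

These results do not cover critic error, sampling noise or active clipping. Section 3.2 shows that improvement can fail for restricted policy classes. The threshold $\beta_0$ in Theorem 5 is very large and not explicit, and we have not determined the smallest $\beta$ at which convergence can fail. This gap is of practical interest, since one VETTA experiment uses $\mu=1$ and $\beta=3$.

## Appendix A: Proofs of the Improvement and Convergence Guarantees

We use the performance-difference identity (Kakade and Langford, 2002; Ren et al., 2026, Lemma 2). For any policies $\pi,\pi'$ and any turn-start history $h$,

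$$
V^{\pi'}(h)-V^\pi(h)=\mathbb E_{\pi'}\Big[\sum_tA^\pi(h_t,y_t)\,\Big|\,h\Big],\tag{5}
$$

where the sum runs over the turns from $h$ onward.

### A.1 The implicit objective

*Proof of Theorem 1.* Condition on the complete response. The residual $\delta_L$ has conditional mean $d_L$, and the residuals of later turns have conditional mean zero. Thus $A^{\rm turn}$ has conditional mean $M_L$, and $A_i^{\rm intra}$ has conditional mean $\sum_{j=i}^L\mu^{j-i}d_j$. The average of the latter over $i$ is $S_L/L$. Therefore

$$
\mathbb E[A_i^{\rm MAE}\mid x_L]=M_L+\beta\sum_{j=i}^L\mu^{j-i}d_j-\frac{\beta S_L}{L}.
$$

Put $d_j=0$ for $j>L$. For $j>i$ we have $\mathbb E[d_j\mid x_i]=0$. Given $x_i$, the middle sum therefore has mean $d_i=\mathbb E[M_L\mid x_i]-M_{i-1}$. Since $(1+\beta)W=(1+\beta)M_L-\beta S_L/L$, this proves (2).

The gradient $\nabla\log\pi(a_i\mid x_{i-1})$ is a function of $x_i$ and has mean zero given $x_{i-1}$. Multiply (2) by it and take expectations. The term containing $M_{i-1}$ vanishes, and summing over $i$ gives (3). ∎

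### A.2 Running averages and improvement

*Proof of Lemma 1.* If $z$ lies between $m$ and $x$, then for every $s$,

$$
(m-s)\mathbf 1\{z>s\}\ \ge\ (m-s)\mathbf 1\{x>s\}.\tag{6}
$$

Indeed, when $m>s$, the inequality $x>s$ implies $z>s$. When $m\le s$, the inequality $z>s$ implies $x>s$.

Fix $s\ge0$ and let $B_n=(M_n-s)\mathbf 1\{X_n>s\}$, so that $B_1=0$. By (6),

$$
B_{n+1}\ \ge\ B_n+(M_{n+1}-M_n)\mathbf 1\{X_{n+1}>s\}.
$$

The last term has conditional mean zero, so optional stopping gives $\mathbb E B_L\ge0$. Applying (6) once more, with $z=W$, yields

$$
\mathbb E[M_L\mathbf 1\{W>s\}]\ge s\Pr(W>s)\qquad(s\ge0).
$$

Changing all signs gives

$$
\mathbb E[M_L\mathbf 1\{W<s\}]\le s\Pr(W<s)\qquad(s\le0).
$$

Now write

$$
\varphi(W)-\varphi(0)=\int_0^\infty\mathbf 1\{W>s\}\varphi'(s)\,ds-\int_{-\infty}^0\mathbf 1\{W<s\}\varphi'(s)\,ds .
$$

Multiply by $M_L$, take expectations, and use $\mathbb EM_L=0$ with the two bounds above. This gives the first inequality of the lemma. The integral $\int_0^Ws\varphi'(s)\,ds$ is nonnegative for either sign of $W$, which gives the second. ∎

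*Proof of Theorem 2.* Fix $h$. We have $X_1=M_0=0$ and $X_{n+1}=(g_nX_n+\mu^nM_n)/g_{n+1}$, so Lemma 1 applies to the score (1). Take $\varphi(s)=e^{\eta s}$ and let $Z=\mathbb E_\pi[e^{\eta W}\mid h]$. Then

$$
\mathbb E_\pi[M_Le^{\eta W}\mid h]\ \ge\ \mathbb E_\pi[We^{\eta W}\mid h]-\frac{Z-1}{\eta}.
$$

Divide by $Z$ and use $1-1/Z\le\log Z$:

$$
\mathbb E_{y\sim\pi'}[A^\pi(h,y)]\ \ge\ \mathbb E_{y\sim\pi'}[W]-\frac{\log Z}{\eta}
=\frac1\eta\mathrm{KL}\big(\pi'(\cdot\mid h)\,\|\,\pi(\cdot\mid h)\big).
$$

The first two claims follow from (5) and the chain rule for KL divergence.

A general nondecreasing $\varphi$ agrees with a nondecreasing $C^1$ function on the finitely many values of $W$. Lemma 1 then gives $\mathbb E_{y\sim\pi'}[A^\pi(h,y)]\ge0$, and (5) applies again. ∎

### A.3 Equilibria

*Proof of Theorem 3.* **Part 1.** Fix $h$ and put $\Phi(x)=\mathbb E_\pi[W^\pi\mid x]$. By (2), the equilibrium condition says that $\Phi(x')\le\Phi(x)$ for every child $x'$ of every prefix $x$, with equality on the support of $\pi$. In particular, $W=\Phi(x)$ for every continuation of $x$ that has positive probability.

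For any $m\le L$, equation (1) gives

$$
W=M_m-\frac{bS_m}{L}+\sum_{j=m+1}^L\Big(1-\frac{bg_j}{L}\Big)d_j .\tag{7}
$$

The coefficients in the sum are positive, because $g_j\le j\le L$ and $b<1$.

We claim that $S\le0$ at every prefix. Otherwise, since $S_0=0$, some prefix $x$ of depth $n$ has $S_n\le0$ and a child $x'$ with $S_{n+1}>0$. This forces $d_{n+1}>0$ at $x'$.

The increments have conditional mean zero. Hence $x$ has a positive-probability continuation with all increments nonpositive. Likewise $x'$ has one, possibly empty, with all increments nonnegative. Both responses have length at least $n+1$, so (7) gives

$$
\Phi(x)\le M_n-\frac{bS_n}{n+1},\qquad \Phi(x')\ge M_{n+1}-\frac{bS_{n+1}}{n+1}.
$$

Thus $\Phi(x')-\Phi(x)\ge\big(1-bg_{n+1}/(n+1)\big)d_{n+1}>0$, a contradiction.

The claim means that $M_n\le X_n$ along every response. Since $X_n$ is an average of $M_0,\dots,M_{n-1}$, induction gives $M_n\le0$. So $A^\pi(h,y)\le0$ for all $h$ and $y$, and $\pi$ is optimal by (5).

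**Part 2.** Take a subsequence along which all next-token distributions converge, and call the limit $\pi_\infty$. Values are continuous in these distributions, and the full sequence of values converges by assumption. Hence $W^{\pi_k}\to W^{\pi_\infty}$ along the full sequence.

Given a prefix $x$, the law of the response under $\pi_k$ is proportional to $\pi_0\exp(\eta\sum_{i<k}W^{\pi_i})$. It concentrates on the extensions of $x$ that maximize $W^{\pi_\infty}$. For $\pi_\infty$, the value $\Phi(x)$ therefore equals this maximum, and $\Phi(x')\le\Phi(x)$ for every child $x'$. So $\pi_\infty$ is an equilibrium, and Part 1 applies.

**Part 3.** Fix a proper prefix $x$ of depth $n$, and put $M'_j=M_j-M_n$. When $L$ is fixed, the score of an extension of $x$ equals a constant plus

$$
(1-\omega_L)M'_L+\frac bL\sum_{n\le j<L}\mu^jM'_j .
$$

This is a fixed positive multiple of a point between $M'_L$ and the running average of $M'_n,\dots,M'_{L-1}$ with weights $\mu^{j-n}$. Lemma 1, applied from $x$, gives $\mathbb E_{\pi'}[V^\pi(x_L)\mid x]\ge V^\pi(x)$.

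By Theorem 2, $V^{\pi'}(x_L)\ge V^\pi(x_L)$ for every complete response. Therefore $V^{\pi'}(x)\ge V^\pi(x)$. All prefix values are nondecreasing and bounded, so they converge. ∎

### A.4 The global rate

*Proof of Theorem 4.* Fix $h$, let $V^*$ be the optimal value, and write $y^*=y^*(h)$. For each prefix $x$ in this turn, set

$$
\Delta_k(x)=V^*(h)-V^{\pi_k}(x)\in[0,1],\qquad E(x)=\sum_{k<K}\Delta_k(x).
$$

The update is $\pi_{k+1}\propto\pi_ke^{-\eta c_k}$, where

$$
c_k(y)=(1-\omega_L)\Delta_k(y)+\frac bL\sum_{j<L}\mu^j\Delta_k(x_j).
$$

Let $x$ maximize $E$ among the proper prefixes of $y^*$, so that $E(x)\ge E(h)$. The conditional response laws $p_k=\pi_k(\cdot\mid x)$ obey the same update. Hence

$$
\log\frac{p_{k+1}(y^*)}{p_k(y^*)}
=-\eta c_k(y^*)+\eta\,\mathbb E_{p_{k+1}}c_k+\mathrm{KL}(p_{k+1}\|p_k).
$$

Sum over $k<K$, and use $p_K(y^*)\le1$ and $p_0(y^*)\ge e^{-D}$:

$$
\sum_{k<K}\mathbb E_{p_{k+1}}c_k\ \le\ \sum_{k<K}c_k(y^*)+D/\eta .\tag{8}
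$$

Put $\iota=b/L_{\max}$, and note that $\iota\le\bar\omega$. In the sum defining $c_k$, keep only the term $j=0$. Theorem 2 gives $\Delta_k(y)\ge\Delta_{k+1}(y)$ for complete responses, so

$$
\mathbb E_{p_{k+1}}c_k\ge(1-\bar\omega)\Delta_{k+1}(x)+\iota\Delta_k(h).
$$

The left side of (8) is thus at least $(1-\bar\omega)(E(x)-1)+\iota E(h)$.

Let $\omega^*$ be the weight $\omega_L$ of $y^*$. By the choice of $x$, the sum on the right of (8) is at most $(1-\omega^*)E(y^*)+\omega^*E(x)$. Since $1-\bar\omega-\omega^*\ge0$ and $E(x)\ge E(h)$, we obtain

$$
(1-\bar\omega-\omega^*+\iota)\,E(h)\ \le\ 1+D/\eta+(1-\omega^*)E(y^*).
$$

The coefficient on the left is at least $\kappa>0$. The ratio $(1-\omega^*)/(1-\bar\omega-\omega^*+\iota)$ is nondecreasing in $\omega^*$ because $\iota\le\bar\omega$, so it is at most $\nu$. Therefore

$$
E(h)\le\frac{1+D/\eta}{\kappa}+\nu E(y^*).
$$

Since $y^*$ is optimal, $E(y^*)$ is the expectation of $E(h')$ over the next history $h'$, with value zero at termination. Iterating over at most $T+1$ turns bounds $E(h_0)$. Finally, Theorem 2 gives $K\Delta_K(h_0)\le E(h_0)$. Averaging over $h_0$ completes the proof. ∎

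## Appendix B: Proof of Theorem 5

### B.1 The task

Let $n$ be a large multiple of 2000, and set $\beta_0=n^{10}$, $\sigma=1/10$ and $\varepsilon=1/1000$.

The response tree has a spine of consecutive prefixes, divided into five segments. Segment 0 begins at the prompt and contains $n^5$ prefixes. Segments 1 to 4 contain $n^2$ prefixes each. Let $z_j$ be the last prefix of segment $j$, and put $N_j=n^5+jn^2$.

Choices occur only at $z_0,\dots,z_4$, and all other tokens are forced. A response that leaves the spine at $z_j$ with *tail* $m$ has length $N_j+m$. Each response has a loss $r$:

| Response | $y_0$ | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $y_5$ | $y_*$ |
|---|---|---|---|---|---|---|---|
| Leaves at | $z_0$ | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_4$ | $z_4$ |
| Tail $m$ | $0$ | $n/80$ | $n/1000$ | $0$ | $n$ | $1$ | $0$ |
| Loss $r$ | $0$ | $8n^3$ | $n^2$ | $n$ | $1$ | $1/2$ | $-n^4$ |

The reward is $R=(8n^3-r)/(8n^3+n^4)$. Thus $R(y_*)=1$ and $R(y_0)=8/(n+8)$, which is below $\alpha$ for large $n$.

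### B.2 The update in terms of time averages

Let $\ell_j^k=\mathbb E_{\pi_k}[r\mid z_j]$. This is the expected loss at every prefix of segment $j$. For $\mu=1$, the update (4) becomes $\pi_{k+1}\propto\pi_k\exp(-\eta'c(\cdot\,;\ell^k))$, where $\eta'=b\eta/(8n^3+n^4)$ and, for a response leaving at $z_j$,

$$
c(y;\ell)=\frac r\beta+a_j+\frac{m(r-a_j)}{N_j+m},\qquad
a_j=\frac{n^5\ell_0+n^2\sum_{i=1}^j\ell_i}{N_j}.
$$

Choose an integer $N\ge n^7\max(1,1/\eta')$ and a vector $\bar\ell^0$, to be specified below. Start from any policy of the form

$$
\pi_0(y)\propto\xi(y)\exp\big(-\eta'Nc(y;\bar\ell^0)\big),\qquad 1<\xi(y)<2 .
$$

These policies form an open set. Since $c$ is affine in $\ell$,

$$
\pi_k\propto\xi\exp\big(-\eta'(N+k)c(\cdot\,;\bar\ell^k)\big),\qquad
\bar\ell^{k+1}=\bar\ell^k+\frac{\ell^k-\bar\ell^k}{N+k+1}.\tag{9}
$$

Write $\bar\ell=(o,\,n^3u,\,n^2v,\,nw,\,q)$, and define

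$$
\mathcal S=\{0\le o\le1/n,\quad 0.6\le u\le8,\quad v,w,q\in[0,1]\}.
$$

All estimates below are uniform on $\mathcal S$ and in $\beta\ge n^{10}$, $\eta$, $N$ and $\xi$.

We have $|r/\beta|\le n^{-6}$ and $a_j=u+O(1/n)$ for $j\ge1$. Also $a_{j+1}-a_j=n^2(\bar\ell_{j+1}-a_j)/N_{j+1}$. Substituting the entries of the table gives the following differences of $c(\cdot\,;\bar\ell)$:

$$
\begin{aligned}
c(y)-c(y_0)&=u+O(1/n)&&\text{for }y\ne y_0,\\
c(y)-c(y_1)&=n^{-1}\big(v-\sigma+O(1/n)\big)&&\text{for }y\text{ leaving after }z_1,\\
c(y)-c(y_2)&=n^{-2}\big(w-\varepsilon+O(1/n)\big)&&\text{for }y\text{ leaving after }z_2,\\
c(y)-c(y_3)&=n^{-3}\big(q-u+O(1/n)\big)&&\text{for }y\text{ leaving after }z_3,\\
c(y)-c(y_4)&=n^{-4}\big(u-1+O(1/n)\big)&&\text{for }y\in\{y_5,y_*\},\\
c(y_*)-c(y_5)&=n^{-5}\big(u-\tfrac12+O(1/n)\big).
\end{aligned}\tag{10}
$$

Put $s_j=\pi_k(y_j\mid z_j)$ for $j=1,\dots,4$, and

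$$
(f_1,f_2,f_3,f_4)=(v-\sigma,\ w-\varepsilon,\ q-u,\ u-1).
$$

Recall that $\eta'(N+k)\ge n^7$. For large $n$ and $\bar\ell^k\in\mathcal S$, equations (9) and (10) have three consequences.

**(a)** Both $1-\pi_k(y_0)$ and $\pi_k(y_*)/\pi_k(y_5)$ are $O(e^{-n^2/20})$.

**(b)** If $f_j\ge n^{-1/2}$, then $s_j\ge1-1/n$. If $f_j\le-n^{-1/2}$, then $s_j\le1/n$.

**(c)** The current losses satisfy

$$
\big(\ell_1^k/n^3,\ \ell_2^k/n^2,\ \ell_3^k/n,\ \ell_4^k\big)=\big(8s_1,\ s_2,\ s_3,\ \tfrac{1+s_4}2\big)+O(1/n).
$$

By (a), the contribution of $y_5$ outweighs that of $y_*$, so every $\ell_j^k$ is nonnegative. Moreover $\ell_0^k\le1/n$, and $\ell_1^k,\dots,\ell_4^k$ are at most $8n^3,n^2,n,1$ respectively. Hence the averages (9) can leave $\mathcal S$ only through $u<0.6$.

### B.3 The limiting cycle

Give step $k$ the duration $1/(N+k+1)$. Then (9) approximates the system

$$
\dot u=8s_1-u,\qquad \dot v=s_2-v,\qquad \dot w=s_3-w,\qquad \dot q=\tfrac{1+s_4}2-q,\tag{11}
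$$

where $s_j=1$ if $f_j>0$, $s_j=0$ if $f_j<0$, and $s_j\in[0,1]$ if $f_j=0$. Solutions are absolutely continuous and satisfy (11) almost everywhere. Define

$$
\mathcal K=\{3\le u\le5,\quad0\le v\le\sigma,\quad0\le w\le\varepsilon,\quad0.9\le q\le1\}.
$$

**Lemma 2.** *Every solution of (11) starting in $\mathcal K$ reaches a point with $u=4$, $v<\sigma$, $w<\varepsilon$ and $q>0.9$ at some time in $[1,12]$. Until then, $u\ge0.8$.*

*Proof.* The variables $v,w,q$ stay in $[0,1]$. The solution is determined through four phases.

*Phase 1.* While $u>1$, we have $s_3=0$ and $s_4=1$. So $w<\varepsilon$ at positive times, whence $s_2=0$, $v<\sigma$ and $s_1=0$. The quantities $u,v,w,1-q$ all decay exponentially at rate one. After a time between $\log3$ and $\log5$, we have $u=1$, $v\le\sigma/3$, $w\le\varepsilon/3$ and $1-q\le1/30$.

*Phase 2.* Until $v$ reaches $\sigma$, the variable $u$ keeps decaying and $s_4=0$. Thus $f_3=q-u$ satisfies $\dot f_3=\frac12-f_3$. It starts in $[-1/30,0]$, reaches zero within time $\log(16/15)$, and is positive afterward.

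From that moment $s_3=1$, and $w$ reaches $\varepsilon$ within time $\log(1/(1-\varepsilon))$. Up to this point $v$ has continued to decay. Then $s_2=1$, and $v$ climbs to $\sigma$ in a time $\theta$ satisfying

$$
0.9=1-\sigma\le e^{-\theta}\le\frac{1-\sigma}{1-\sigma/3}=\frac{27}{29}.
$$

At the end of this phase,

$$
w\ge1-e^{-\theta}\ge\tfrac2{29},\qquad u\ge\tfrac{15}{16}\cdot0.999\cdot0.9>0.8 .
$$

*Phase 3.* Since $\dot w\ge-w$, the variable $w$ stays above $\varepsilon$ for a time longer than $\log66$. During that time $s_2=1$, so $v>\sigma$ and $\dot u=8-u$. Hence $u$ passes $1$ within time $\log(36/35)$, after which $s_3=0$ and $s_4=1$.

Then $w$ decays to $\varepsilon$ within time $\log1000$, and afterward $v$ decays to $\sigma$ within time $\log10$. The variable $u$ increases throughout this phase. At its end,

$$
u\ge8-\tfrac{7.2}{66}>7,\qquad 1-q\le\tfrac{36}{35\cdot66}<0.02 .
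$$

*Phase 4.* As in Phase 1, the quantities $u,v,w,1-q$ decay at rate one. Within time $\log2$ we reach $u=4$, with $v\le4\sigma/7$, $w\le4\varepsilon/7$ and $q>0.98$.

The durations sum to more than $1$ and less than $12$. ∎

### B.4 Return of the discrete iterates

We claim that the following holds for all large $n$, uniformly in $\beta\ge n^{10}$, $\eta$, $N$ and $\xi$. If an iterate has $o\in[0,1/n]$ and $(u,v,w,q)\in\mathcal K$, then so does some later iterate, and all iterates between them lie in $\mathcal S$.

Suppose the claim fails along a sequence $n\to\infty$. In each instance, place the offending iterate at time zero. Interpolate $(u,v,w,q)$ linearly, and hold each $s_j$ constant on each step. Stop the path at time $13$ or at the first iterate outside $\mathcal S$, whichever comes first, and keep it constant afterward.

By (c), these paths are uniformly Lipschitz, and their steps have duration at most $n^{-7}$. Pass to a subsequence along which the stopping times converge to some $\tau^*$, the paths converge uniformly, and the functions $s_j$ converge weak-$*$.

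By (c), the limit satisfies the equations (11) on $[0,\tau^*]$. By (b), it also satisfies the switching rules: near a time where the limiting $f_j$ is nonzero, the functions $s_j$ converge uniformly to the prescribed value.

If $\tau^*<13$, then $u(\tau^*)=0.6$. Lemma 2 therefore shows, in every case, that the limit reaches a point with $u=4$, $v<\sigma$, $w<\varepsilon$ and $q>0.9$ at a time in $[1,12]$ strictly before $\tau^*$.

For large $n$, the iterate nearest that time has $3<u<5$ and satisfies the same three strict inequalities. It lies in $\mathcal S$, which supplies the remaining constraints of $\mathcal K$ and the bound on $o$. All preceding iterates also lie in $\mathcal S$. This contradiction proves the claim.

Now fix such an $n$, and choose $\bar\ell^0$ with $o=0$ and $(u,v,w,q)\in\mathcal K$. Applying the claim repeatedly shows that $\bar\ell^k\in\mathcal S$ for all $k$. By the first line of (10), $c(y)-c(y_0)\ge\frac12$ for all $y\ne y_0$ at every iteration. Equation (9) then gives $\pi_k(y_0)\to1$. The return is nondecreasing by Theorem 2, so

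$$
\mathcal J(\pi_k)\le R(y_0)=\frac8{n+8}\le\alpha\qquad\text{for all }k. \qquad\blacksquare
$$
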